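# A Short Proof that MMD GAN with Implicit Kernel Learning Is Weak

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Kernel Learning (IKL), introduced by Li et al. (2019), trains a generator against the largest maximum mean discrepancy (MMD) over a family of learned kernels. Its main guarantee is that this loss tends to zero exactly under convergence in distribution, and that it is continuous and almost everywhere differentiable in the generator parameters. We prove the guarantee from one algebraic identity and one Gaussian smoothing estimate. The smoothing estimate gives both directions of the equivalence, for which the original proof cites two separate theorems. Beyond basic integration, we use only Rademacher's theorem, and only for differentiability. Separately, we show that the consistency bound stated for supervised IKL fails in its two-sided form, and we prove a one-sided replacement.

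## 1 Introduction

A loss for generative modeling should become small as the model approaches the data, and it should have gradients. Arjovsky et al. (2017) established these properties for the Wasserstein distance. Li et al. (2017) studied them for MMD (Gretton et al., 2012) with an adversarially learned embedding, and Arbel et al. (2018) corrected the argument for continuity in the weak topology. Li et al. (2019) extended the guarantee to IKL, where the spectral distribution of the kernel is learned as well. Ansari et al. (2020) later analyzed the same type of loss through characteristic functions.

The proof of Li et al. (2019) is brief because it imports a different result for each conclusion. That weak convergence makes the loss vanish comes from uniform convergence over equicontinuous classes (Dudley, 2002, Corollary 11.3.4), applied in a reproducing kernel Hilbert space (RKHS). The converse comes from the theorem that Gaussian MMD metrizes weak convergence. Differentiability comes from a result on maximum functions (Borisenko and Minchenko, 1992).

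In this paper, we give a proof that uses none of these three results. After recalling IKL (Section 2), we place the loss between a single Gaussian MMD and a multiple of the bounded Lipschitz distance (Section 3). Adding a little Gaussian noise shows that the upper bound tends to zero whenever the lower bound does, which settles both directions at once. We then examine the other theorem of Li et al. (2019), on supervised learning (Section 4), and conclude in Section 5. Appendices A and B contain the entire proof of the main theorem.

## 2 Kernel Learning

IKL draws $\nu$ from a base distribution and uses the output $h_\psi(\nu)$ of a network as a random Fourier frequency (Rahimi and Recht, 2007). The law of $h_\psi(\nu)$ is symmetric. The base kernel, and its composition with an embedding $f_\varphi$ of the data space $\mathbb R^d$, are therefore

$$
k_\psi(a,b)=\mathbb E_\nu\cos\big(h_\psi(\nu)^\top(a-b)\big),\qquad
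k_{\psi,\varphi}(x,y)=k_\psi\big(f_\varphi(x),f_\varphi(y)\big).
$$

These kernels are symmetric and bounded by $1$ in absolute value.

**MMD.** For a kernel $k$ and probability measures $\mathbb P,\mathbb Q$, the (squared) MMD is

$$
M_k(\mathbb P,\mathbb Q)=\iint k(x,y)\,d(\mathbb P-\mathbb Q)(x)\,d(\mathbb P-\mathbb Q)(y).
$$

We write $M_{\psi,\varphi}$ when $k=k_{\psi,\varphi}$.

**Gaussian Kernel.** Fix $s>0$ and let $\omega\sim\mathcal N(0,s^2I_d)$. The Gaussian kernel is $\gamma(x,y)=e^{-s^2\|x-y\|^2/2}=\mathbb E_\omega e^{i\omega^\top(x-y)}$. Fubini's theorem gives

$$
M_\gamma(\mathbb P,\mathbb Q)=\mathbb E_\omega\Big|\int e^{i\omega^\top x}\,d(\mathbb P-\mathbb Q)(x)\Big|^2. \tag{1}
$$

## 3 MMD GAN with IKL

Let $\mathbb P$ be the data distribution. Let $\mathbb P_\theta$ be the law of the generator output $g_\theta(z)$, where $z\sim\mathbb P_{\mathcal Z}$ and $\theta$ ranges over an open subset of a Euclidean space. Training minimizes $D(\mathbb P_\theta)$, where

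$$
D(\mathbb Q)=\sup_{\psi\in\Psi,\ \varphi\in\Phi}M_{\psi,\varphi}(\mathbb P,\mathbb Q).
$$

We use a supremum so that no maximizer has to exist.

### 3.1 Property of MMD GAN with IKL

**Assumption 1.**

1. Every $k_\psi$ is $L_k$-Lipschitz in each argument, and every $f_\varphi$ is $L_f$-Lipschitz.
2. Every $\theta$ has a neighborhood $U$ and constants $L(\theta,z)$, with $\mathbb E_zL(\theta,z)<\infty$, such that for all $\varphi$, all $z$ and all $\theta_1,\theta_2\in U$,
$$\|f_\varphi(g_{\theta_1}(z))-f_\varphi(g_{\theta_2}(z))\|\le L(\theta,z)\|\theta_1-\theta_2\|.$$
3. Some $k_{\psi,\varphi}$ is a Gaussian kernel $\gamma$.

All three conditions are used by Li et al. (2019). The common constant $L_f$ and condition 3 appear in their proof rather than in their displayed assumption. They adopt condition 3 as a normalization, but some such condition is necessary: if all $f_\varphi$ are constant, then $D\equiv0$. Like them, we use it only to deduce convergence in distribution from $D(\mathbb P_n)\to0$. We do not need their compactness or differentiability assumptions. Appendix C covers other readings of their hypotheses.

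**Theorem 1** (Li et al., 2019). *Under Assumption 1, for any probability measures $\mathbb P_n$ on $\mathbb R^d$,*

$$
D(\mathbb P_n)\to0\iff\mathbb P_n\to\mathbb P\text{ in distribution}.
$$

*Moreover, $\theta\mapsto D(\mathbb P_\theta)$ is locally Lipschitz, hence continuous everywhere and differentiable almost everywhere.*

No moment or support condition is imposed on the measures. The proof, in Appendix A, compares $D$ with the bounded Lipschitz distance

$$
\beta(\mathbb P,\mathbb Q)=\sup\Big\{\int u\,d(\mathbb P-\mathbb Q):\ |u|\le1,\ u\text{ is }1\text{-Lipschitz}\Big\}.
$$

It shows that

$$
M_\gamma(\mathbb P,\mathbb Q)\ \le\ D(\mathbb Q)\ \le\ 4\max(1,L_kL_f)\,\beta(\mathbb P,\mathbb Q). \tag{2}
$$

The next lemma says that the two ends of (2) tend to zero together. Its statement is classical, and we prove it from scratch in Appendix B.

**Lemma 2.** *For probability measures on $\mathbb R^d$, the following are equivalent:*

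- *(a) $\mathbb P_n\to\mathbb P$ in distribution;*
- *(b) $M_\gamma(\mathbb P,\mathbb P_n)\to0$;*
- *(c) $\beta(\mathbb P,\mathbb P_n)\to0$.*

**Comparison with Existing Works.** The original proof needs, in effect, (a)⇒(c) and (b)⇒(a), and it cites a theorem for each. The first implication is usually proved with tightness and the Arzelà–Ascoli theorem, or with Skorokhod's representation. For the second, the treatment of Simon-Gabriel et al. (2023), which covers far more general kernels, uses density of the RKHS in $C_0$ and then passes from vague to weak convergence. We prove the cycle (a)⇒(b)⇒(c)⇒(a) instead. Only its middle step takes any work, and that step yields both imported implications.

We also test against the unnormalized function $\int k(\cdot,y)\,d(\mathbb Q-\mathbb P)(y)$, which inherits its Lipschitz bound directly from $k$. Arbel et al. (2018) use critics of unit RKHS norm, which they control through a Lipschitz feature map. The verification of that condition in Li et al. (2019) omits a square and gives only Hölder continuity. The slip is repairable, and our proof has no such step.

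The closest direct treatment is Ansari et al. (2020). They prove regularity in $\theta$, and that weak convergence makes the loss vanish, when $\sup_\psi\mathbb E\|h_\psi(\nu)\|<\infty$. They discuss the converse separately. Their moment bound is a valid choice of $L_k$ because the cosine is $1$-Lipschitz.

Our ingredients are known. Gaussian smoothing followed by Scheffé's argument is a textbook proof of Lévy's continuity theorem (e.g. Ferguson, 1996). Smoothing also underlies bounds on transport-type distances in terms of MMD (Vayer and Gribonval, 2023; Modeste and Dombry, 2024; Pegoraro, 2026). Formula (1) and comparisons of MMD with $\beta$ appear in Sriperumbudur et al. (2010), and Sriperumbudur (2016) studies suprema over kernel families. Coupling two generators through the same $z$ and applying Rademacher's theorem follows Arjovsky et al. (2017). Our contribution is to arrange these ideas so that all of Theorem 1 rests on one identity and one estimate.

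## 4 Random Kitchen Sinks with IKL

This section is independent of Theorem 1. Following Sinha and Duchi (2016), Li et al. (2019) also learn kernels by alignment with labels. Take i.i.d. examples $(x_i,y_i)_{i\le n}$ with $|y_i|\le1$ and $n\ge2$, and independent draws $\nu_1,\dots,\nu_m$ from the base distribution. For a sampler $h\in\mathcal H$ with kernel $k_h$, define

$$
\hat\phi_h(x)=m^{-1/2}\big(\cos(h(\nu_j)^\top x),\ \sin(h(\nu_j)^\top x)\big)_{j\le m},\qquad
\hat k_h(x,x')=\hat\phi_h(x)^\top\hat\phi_h(x').
$$

The population and empirical alignments are

$$
T(k)=\mathbb E[yy'k(x,x')],\qquad \hat T(k)=\frac1{n(n-1)}\sum_{i\ne j}y_iy_jk(x_i,x_j).
$$

Let $\hat h$ maximize $\hat T(\hat k_h)$. Put $\hat{\mathcal F}=\{w^\top\hat\phi_h:\|w\|\le1,\ h\in\mathcal H\}$, and define $\mathcal F$ in the same way from the feature maps of the $k_h$. Write $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_if(x_i)$, where the expectation is over the data and independent uniform signs $\epsilon_i$. As usual, suprema and maximizers are assumed measurable.

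### 4.1 Consistency

The consistency theorem of Li et al. (2019) asserts that, with probability at least $1-3\delta$,

$$
\Big|\sup_hT(k_h)-T(\hat k_{\hat h})\Big|\le2\mathfrak R_{n-1}(\mathcal F)+2\mathfrak R_{n-1}(\hat{\mathcal F})+\sqrt{\frac{8\log(1/\delta)}n}+\sqrt{\frac{2\log(4/\delta)}m}. \tag{3}
$$

Its proof applies Hoeffding's inequality to $\hat h$, which depends on the $\nu_j$. A rich class can memorize these draws, and Appendix D.1 shows that (3) is false for general $\mathcal H$. The direction that matters for learning does hold, with different constants.

**Theorem 3** (One-sided consistency). *With probability at least $1-2\delta$,*

$$
\sup_hT(k_h)-T(\hat k_{\hat h})\le4\mathfrak R_n(\hat{\mathcal F})+\sqrt{\frac{32\log(1/\delta)}n}+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

The proof is in Appendix D.

## 5 Discussion

The proof of Theorem 1 uses only that the kernels are symmetric, uniformly bounded and uniformly Lipschitz, and that one of them is Gaussian. It therefore applies to other ways of learning kernels. The Gaussian member may be replaced by any shift-invariant kernel with a continuous, positive spectral density, such as a finite mixture of Gaussian kernels. The reason is that Appendix B only needs this density to be bounded away from zero on balls.

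## A Proof of Theorem 1

Fix $k=k_{\psi,\varphi}$ and probability measures $\mathbb Q,\mathbb Q'$. Since $k$ is symmetric, we can factor a difference of squares:

$$
M_k(\mathbb P,\mathbb Q)-M_k(\mathbb P,\mathbb Q')=\int v\,d(\mathbb Q-\mathbb Q'),\qquad
v(x)=\int k(x,y)\,d(\mathbb Q+\mathbb Q'-2\mathbb P)(y). \tag{4}
$$

The signed measure defining $v$ has total variation at most $4$, so

$$
|v|\le4,\qquad |v(x)-v(x')|\le4L_k\|f_\varphi(x)-f_\varphi(x')\|\le4L_kL_f\|x-x'\|. \tag{5}
$$

Taking $\mathbb Q'=\mathbb P$ in (4) gives the upper bound in (2). The lower bound holds because $\gamma$ belongs to the family. By (2) and Lemma 2, $D(\mathbb P_n)\to0$ if and only if $\mathbb P_n\to\mathbb P$ in distribution.

### A.1 Continuity

Fix $\theta$, let $\theta_1,\theta_2\in U$, and take $\mathbb Q=\mathbb P_{\theta_1}$ and $\mathbb Q'=\mathbb P_{\theta_2}$ in (4). By (5) and condition 2,

$$
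|M_k(\mathbb P,\mathbb P_{\theta_1})-M_k(\mathbb P,\mathbb P_{\theta_2})|
=\big|\mathbb E_z[v(g_{\theta_1}(z))-v(g_{\theta_2}(z))]\big|
\le4L_k\,\mathbb E_z[L(\theta,z)]\,\|\theta_1-\theta_2\|.
$$

The right side does not depend on $(\psi,\varphi)$, so it also bounds $|D(\mathbb P_{\theta_1})-D(\mathbb P_{\theta_2})|$. Thus $\theta\mapsto D(\mathbb P_\theta)$ is locally Lipschitz. Rademacher's theorem states that a locally Lipschitz function on an open subset of a Euclidean space is differentiable Lebesgue-almost everywhere (Federer, 1969, 3.1.6). This completes the proof. ∎

## B Proof of Lemma 2

Put $\Delta_n(\omega)=\int e^{i\omega^\top x}\,d(\mathbb P-\mathbb P_n)(x)$. Then $|\Delta_n|\le2$, and $M_\gamma(\mathbb P,\mathbb P_n)=\mathbb E_\omega|\Delta_n(\omega)|^2$ by (1).

**(a)⇒(b).** We have $\Delta_n\to0$ pointwise, and dominated convergence applies.

**(b)⇒(c).** Fix $\sigma>0$ and let $\xi\sim\mathcal N(0,I_d)$. Let $p$ and $p_n$ be the densities obtained from $\mathbb P$ and $\mathbb P_n$ by adding independent noise $\sigma\xi$. The density of the noise at $t$ is the Gaussian integral $(2\pi)^{-d}\int e^{-i\omega^\top t}e^{-\sigma^2\|\omega\|^2/2}\,d\omega$. Hence, by Fubini's theorem,

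$$
\sup_x|p(x)-p_n(x)|\le\varepsilon_n:=(2\pi)^{-d}\int|\Delta_n(\omega)|\,e^{-\sigma^2\|\omega\|^2/2}\,d\omega.
$$

The integral over any fixed ball tends to $0$ by (b) and Cauchy–Schwarz, since the $\mathcal N(0,s^2I_d)$ density is bounded away from zero there. The integral outside a large ball is small uniformly in $n$, since $|\Delta_n|\le2$. So $\varepsilon_n\to0$. Both densities integrate to $1$, so dominated convergence gives

$$
\int|p-p_n|=2\int(p-p_n)_+\le2\int\min(p,\varepsilon_n)\to0. \tag{6}
$$

Adding the noise changes the expectation of a $1$-Lipschitz function by at most $\sigma\mathbb E\|\xi\|\le\sigma\sqrt d$. Therefore

$$
\beta(\mathbb P,\mathbb P_n)\le2\sigma\sqrt d+\int|p-p_n|.
$$

Let $n\to\infty$ and then $\sigma\to0$.

**(c)⇒(a).** This is the usual portmanteau step. A bounded continuous $u$ is the increasing limit of the bounded Lipschitz functions $u_j(x)=\inf_y\{u(y)+j\|x-y\|\}$. Hence $\liminf_n\int u\,d\mathbb P_n\ge\sup_j\int u_j\,d\mathbb P=\int u\,d\mathbb P$. Apply the same argument to $-u$. ∎

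## C Additional Discussion of Assumption 1

The hypotheses of Li et al. (2019) are stated informally. The remarks below show that Theorem 1 also holds under other readings of them. They are not needed for the proof above.

**Compactness in Place of $L_f$.** Suppose that no common $L_f$ is given, but that $\Phi$ is compact and $f_\varphi(x)$ is jointly continuous on $\Phi\times\mathbb R^d$. We used $L_f$ only to show that weak convergence implies $D(\mathbb P_n)\to0$. The function

$$
r_\sigma(x)=\mathbb E_\xi\min\Big\{2,\ L_k\max_\varphi\|f_\varphi(x+\sigma\xi)-f_\varphi(x)\|\Big\}
$$

is bounded and continuous, and it tends to $0$ pointwise as $\sigma\to0$. The function $v$ in (4) satisfies $|\mathbb E_\xi v(x+\sigma\xi)-v(x)|\le4r_\sigma(x)$, so

$$
D(\mathbb P_n)\le4\int r_\sigma\,d(\mathbb P+\mathbb P_n)+4\int|p-p_n|.
$$

If $\mathbb P_n\to\mathbb P$ in distribution, then (6) gives $\limsup_nD(\mathbb P_n)\le8\int r_\sigma\,d\mathbb P$, which tends to $0$ with $\sigma$.

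**Pointwise Lipschitz Constants.** Suppose that condition 2 is assumed only for $\theta_2=\theta$. Then Appendix A.1 bounds the difference quotients of $D(\mathbb P_\theta)$ near every base point $\theta$, which gives continuity. Stepanov's form of Rademacher's theorem states that a function is differentiable at almost every point where its difference quotients have finite upper limit in absolute value (Federer, 1969, 3.1.9). It gives the remaining conclusion.

**Restricted Data Space.** Suppose that the measures live on a Borel set $\mathcal X\subset\mathbb R^d$ and that the embeddings are defined only there. Extend $v$ to $\mathbb R^d$ by truncating $\inf_{y\in\mathcal X}\{v(y)+4L_kL_f\|x-y\|\}$ to $[-4,4]$. The extension is still $4L_kL_f$-Lipschitz, so (2) is unchanged.

## D Proof of Theorem 3

We use two standard facts (Mohri et al., 2018).

- *McDiarmid's inequality.* Suppose that a function of $N$ independent variables changes by at most $c$ when one variable changes. Then it exceeds its mean by more than $c\sqrt{N\log(1/\delta)/2}$ with probability at most $\delta$.
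- *Symmetrization.* For a bounded function class, the expected supremum of the empirical mean minus the true mean is at most twice the Rademacher complexity.

First fix the $\nu_j$. Let $\mu_h=\mathbb E[y\hat\phi_h(x)]$ and $\hat\mu_h=\frac1n\sum_iy_i\hat\phi_h(x_i)$. The features are unit vectors, so

$$
T(\hat k_h)=\|\mu_h\|^2,\qquad n(n-1)\hat T(\hat k_h)=n^2\|\hat\mu_h\|^2-\sum_iy_i^2.
$$

Thus $\hat h$ maximizes $\|\hat\mu_h\|$. With $A=\sup_h\|\mu_h\|\le1$, we obtain

$$
A^2-T(\hat k_{\hat h})\le2(A-\|\mu_{\hat h}\|)\le2Z,\qquad
Z=A-\sup_h\|\hat\mu_h\|+\sup_h\|\hat\mu_h-\mu_h\|.
$$

Jensen's inequality gives $\mathbb E\sup_h\|\hat\mu_h\|\ge A$. Symmetrization then gives

$$
\mathbb EZ\le2\,\mathbb E\sup_{f\in\hat{\mathcal F}}\frac1n\sum_i\epsilon_iy_if(x_i)\le2\mathfrak R_n(\hat{\mathcal F}).
$$

For the last step, the average over the signs is convex in $(y_i)\in[-1,1]^n$ and takes the same value at every vertex. Changing one example changes $Z$ by at most $4/n$. So, with probability at least $1-\delta$,

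$$
A^2-T(\hat k_{\hat h})\le4\mathfrak R_n(\hat{\mathcal F})+\sqrt{32\log(1/\delta)/n}.
$$

Now let the $\nu_j$ vary. In Fourier form (cf. Bullins et al., 2018),

$$
A^2=\sup_h\frac1m\sum_j\big|\mathbb E_{x,y}[ye^{ih(\nu_j)^\top x}]\big|^2.
$$

Its mean is at least $\sup_hT(k_h)$, and changing one $\nu_j$ changes it by at most $1/m$. Hence $\sup_hT(k_h)-A^2\le\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. A union bound finishes the proof. ∎

### D.1 A Counterexample to (3)

Let $x$ be uniform on $\{0,\pi\}$, let $y=\cos x$, and let $\nu\sim\mathcal N(0,1)$. Let $\mathcal H$ consist of the odd functions $h_S(\nu)=\operatorname{sign}(\nu)\mathbf 1\{|\nu|\in S\}$, for finite $S\subset(0,\infty)$. Each $h_S$ vanishes almost surely, so $k_{h_S}\equiv1$ and $\sup_hT(k_h)=(\mathbb Ey)^2=0$.

The choice $S=\{|\nu_1|,\dots,|\nu_m|\}$ gives $\hat k_{h_S}(x,x')=\cos(x-x')=yy'$, which attains the largest possible value $\hat T=1$. With probability $1-2^{1-n}$ both labels occur in the sample. Every maximizer then has $\hat k_{\hat h}(0,\pi)=-1$, so $T(\hat k_{\hat h})=1$ and the left side of (3) equals $1$.

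All functions in $\mathcal F$ and $\hat{\mathcal F}$ are bounded by $1$, and $x$ takes only two values. Both classes therefore satisfy

$$
\mathfrak R_N\le\frac1N\,\mathbb E\Big[\Big|\sum_{i:\,x_i=0}\epsilon_i\Big|+\Big|\sum_{i:\,x_i=\pi}\epsilon_i\Big|\Big]\le\sqrt{2/N}.
$$

For fixed $\delta<1/3$, the right side of (3) tends to $0$ as $n,m\to\infty$. So (3) fails for large $n$ and $m$. ∎
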